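\documentclass{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\rate}{\mathfrak{R}}
\allowdisplaybreaks

\title{Minimax Classification under Partial Invariance\\ without Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

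\begin{document}
\maketitle

\begin{abstract}
Classification in a new environment is difficult when the mechanism that generates the label has changed. Goddard and Xiang addressed this problem through the discrete invariant matching property (dIMP). Their risk bound requires a matrix of conditional means to be uniformly invertible, and it contains the sup-norm errors of two regressions. We determine the minimax excess test risk under the dIMP, up to logarithmic factors, while allowing the matrix to be singular and the invariance to be approximate. Suppose that the matrix is $\gamma$-H\"older in $d$ variables and invariant up to $\varepsilon$, and that its smallest singular value is below $s$ with probability $O(s^\kappa)$. With $n$ labeled and $m$ unlabeled observations, overlapping environments, and a classifier class of fixed dimension, the rate is
\[
m^{-\min\left\{\frac12,\frac{\kappa}{\kappa+2}\right\}}+n^{-\min\left\{\frac12,\frac{\gamma}{d},\frac{\kappa}{\kappa+2+d/\gamma}\right\}}+\varepsilon^{\min\{1,\kappa\}}.
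\]
We also obtain the sharp dependence on the complexity of the class. No smoothness is assumed for the test label mechanism or the feature distributions. Our classifier fits no regression in the test environment, adapts to $\kappa$, and selects among candidate feature sets. For uniformly invertible matrices, it improves the exponent of $n$ from $\gamma/(2\gamma+d)$ to $\min\{1/2,\gamma/d\}$.
\end{abstract}

\section{Introduction and Problem Formulation}

A classifier trained in some environments is often deployed in another, where the label is produced by a different mechanism and cannot be observed. Let $X^e$ be the features and $Y^e\in[1:L]$, $L\ge2$, the label in environment $e\in\Ec=\Ec_{\text{train}}\cup\{t\}$. We have $2n$ i.i.d.\ labeled observations from a training law $P$, which is one training environment or a mixture of several. Independently, we have $m$ i.i.d.\ unlabeled observations from the test environment $t$. Given a class $\Hc$ of classifiers that use a subset $X_S$ of the features, the aim is to approach the smallest value over $\Hc$ of the test risk
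\[
\R^t(h):=\P\bigl(h(X_S^t)\ne Y^t\bigr).
\]

Goddard and Xiang~\cite{GX} showed that invariant children of the label make this possible. For a pair $(C,S)$ of disjoint feature sets, let $Z=\phi(X_C)\in\mathbb{R}^L$ for a fixed map $\phi$. Their choice is $|C|=L-1$ and $Z=(X_C,1)$. Let $V^e(x)$ be the $L\times L$ matrix whose $y$-th column is $\E[Z^e\mid X^e_S=x,Y^e=y]$, and define $V^{\rm tr}$ in the same way under $P$. Writing $U_y(x):=\P(Y^t=y\mid X_S^t=x)$, we have
\begin{equation}\label{eq:match}
\psi(x):=\E[Z^t\mid X_S^t=x]=V^t(x)U(x).
\end{equation}
The pair satisfies the \emph{discrete invariant matching property} (dIMP) if $V^e$ is the same in all environments. The classifier of~\cite{GX} estimates $U$ by $\widehat V^{-1}\widehat\psi$ and selects a pair by penalized empirical risk. Their main theorem bounds its excess risk over the best invariant pair by two invariance terms, a Rademacher term, and the estimation error
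\begin{equation}\label{eq:GX}
2\max_{x,y,C,S}\Bigl(\bar w\,\bigl\|(\widehat V(x)^{-1})_y-(V^e(x)^{-1})_y\bigr\|_2+\bar\eta\,\bigl\|\widehat\psi(x)-\psi(x)\bigr\|_2\Bigr).
\end{equation}
Here $\bar w$ bounds $\|\psi\|_2$, and $\bar\eta$ bounds the rows of $V^e(x)^{-1}$ for every $x$ and every pair.

This guarantee has three limitations. It excludes singular matrices, which arise for $L=2$ as soon as the two class means cross. It needs an estimate of $\psi$, although an intervention on the label can make $\psi$ arbitrarily irregular. It also charges the worst error over all points and all pairs. In this work we remove all three and prove that the resulting bound is optimal up to logarithms. We also allow approximate invariance, which is left open in~\cite{GX}.

\begin{definition}[$\varepsilon$-dIMP]
The pair $(C,S)$ satisfies the $\varepsilon$-dIMP with reference $V(\cdot)$ if every entry of $V^{\rm tr}(x)$ and of $V^t(x)$ is within $\varepsilon$ of the corresponding entry of $V(x)$, for all $x$.
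\end{definition}

\noindent{\bf What determines the attainable risk?} Two exponents matter. One is the smoothness $\gamma$ of $V$. The other, $\kappa$, describes how rarely $V(X_S^t)$ is close to singular. For example, under exact invariance and for classes of fixed dimension, the rate $m^{-1/2}+n^{-1/2}$ is attainable up to logarithms \emph{if and only if} $\gamma\ge d/2$ and $\kappa\ge2+d/\gamma$, where $d=|S|$.

\medskip
Our contributions are as follows. After an example (Section~\ref{sec:example}), we state the assumptions and verify them in causal models, including models with one invariant child (Section~\ref{sec:scm}). We then construct a debiased classifier with a computable confidence radius (Section~\ref{sec:methods}). Theorem~\ref{thm:upper} bounds its test risk, and Theorem~\ref{thm:lower} gives the matching lower bound.

\subsection{Test Risk via Pseudo-Labels}

Fix a pair, and write $(x_i,z_i)$, $i\in[1:m]$, for the test values of $(X_S,Z)$. The risk $\R^t(h)=1-\E[U_{h(X^t_S)}(X^t_S)]$ is linear in $U$. If $V^t(x_i)$ is invertible, then by~\eqref{eq:match} the vector $V^t(x_i)^{-1}z_i$ is conditionally unbiased for $U(x_i)$. We therefore consider estimates of the form
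\begin{equation}\label{eq:Rhat}
\widehat\R(h):=1-\frac1m\sum_{i=1}^m(A_iz_i)_{h(x_i)},
\end{equation}
where the matrices $A_i$ depend on the training data and on $x_1,\dots,x_m$. No estimate of $\psi$ appears. The task is to choose the $A_i$.

\subsection{Structural Causal Models (SCMs) and Notation}

In an acyclic SCM, each variable is a function of its parents and of its own noise, and the noises are independent. The graph is common to all environments, while the functions and noise laws may change.

We write $Q$ for the law of $X_S^t$. The norm $\|\cdot\|$ is the maximum norm for vectors and the induced norm for matrices. Put
\[
\sigma(V):=\min_{\|u\|=1}\|Vu\|.
\]
This function is $1$-Lipschitz, equals $1/\|V^{-1}\|$ for invertible $V$, and is within a factor $\sqrt L$ of the smallest singular value. A function $v$ on $[0,1]^d$ is \emph{$(\gamma,M)$-H\"older} if for each $x$ there is a polynomial $\pi_x$ of degree less than $\gamma$ with $|v(x')-\pi_x(x')|\le M\|x'-x\|^\gamma$ for all $x'$. A variable $\zeta$ is $1$-sub-Gaussian if $\E\exp(s\zeta)\le\exp(s^2/2)$ for all $s$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on the parameters $L,d,\gamma,\kappa,M,M'$ of Section~\ref{sec:scm}.

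\subsection{Related Works}

Invariant causal prediction~\cite{PBM} requires a stable label mechanism. Invariant matching removes this requirement for linear regression~\cite{DX}, binary labels~\cite{GDX}, and general discrete labels~\cite{GX}. The last of these is the closest work, and the model, the identity~\eqref{eq:match} and the pair selection problem come from it. Sparse joint shift~\cite{CZZ,Tasche} assumes invariance of an entire conditional distribution, and~\cite{TM} fits a logistic label model under that assumption. Label shift corresponds to $S=\emptyset$, where a single matrix is inverted~\cite{LWS}. Minimax classification rates under label shift are given in~\cite{MSB}. Selection among invariant linear predictors is studied in~\cite{Kostin} using labeled test data. We know of no earlier minimax rate under the dIMP.

Several of our tools are established ones. Estimates like~\eqref{eq:Rhat} are used for noisy labels~\cite{NDRT}. Our correction of the inverse is a Newton--Schulz step, used in the spirit of debiased machine learning~\cite{DML} and policy learning~\cite{AW}. Discarding points with small denominators is familiar from inverse propensity weighting~\cite{KT}, and confidence radii that include a worst-case bias appear in~\cite{Donoho}. Holzmann and Meister~\cite{HM} obtain the upper bound $m^{-1/2}+n^{-1/2}+n^{-\gamma/d}$ for a \emph{linear} functional of a regression function by polynomial matching. Here the functional involves the inverse of an unknown, possibly singular matrix, and the design is arbitrary. Our covering lemma combines barycentric spanners~\cite{AK} with sample compression~\cite{LW}. The lower bound uses moment matching~\cite{LNS,WY}. Hiding a signal behind an unknown design in this way also appears in~\cite{ZBHK,AL}.

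\section{What Happens When $V$ Is Singular? A Motivating Example}\label{sec:example}

This section is informal and is not used in the proofs. Let $L=2$, let $X_1^t$ be uniform on $[0,1]$, and put $g(x)=x-1/2$. Let the child $X_2$ have conditional mean $g(X_1)$ when $Y=1$ and $-g(X_1)$ when $Y=2$. With $S=\{1\}$ and $Z=(X_2,1)$,
\[
V(x)=\begin{bmatrix}g(x)&-g(x)\\1&1\end{bmatrix},\qquad
V(x)^{-1}Z=\frac12\begin{bmatrix}1+X_2/g(x)\\1-X_2/g(x)\end{bmatrix}.
\]
The inverse is unbounded, so $\bar\eta=\infty$ in~\eqref{eq:GX}. The same happens in the simulations of~\cite{GX}, where all class means are linear and vanish at the origin.

Suppose that $V$ is known. Discarding the points with $|g(x_i)|<s$ creates a bias of order $s$. The average over the remaining points has standard deviation of order $(ms)^{-1/2}$. Balancing the two gives $m^{-1/3}$, which is our rate for $\kappa=1$.

\subsection{Variation 1: With unknown mechanism}

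Replacing $1/g$ by $1/\widehat g$ gives a bias of first order in $\widehat g-g$. Let $\widetilde g$ be a second, independent estimate, and use $(2-\widetilde g/\widehat g)/\widehat g$ instead. If $\widetilde g$ is unbiased, the relative bias is $-(1-g/\widehat g)^2$. Thus $\widetilde g$ should use few neighbors, which keeps its bias small, and its noise will average out over the test points. However, this noise is divided by $\widehat g^{\,2}$ and multiplies the test noise. About $g^{-2}$ neighbors are needed to control the product, so the neighborhood must grow near the singularity.

\subsection{Variation 2: With an irregular intervention}

Divide $[0,1]$ into many more than $m$ intervals, and let $U_1$ be an arbitrary element of $\{0,1\}$ on each. Most intervals contain no test point, so $\psi$ cannot be estimated uniformly well. The estimate~\eqref{eq:Rhat} is unaffected.

\section{Sufficient Conditions under SCMs}\label{sec:scm}

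Let $\Ac$ be a finite set of candidate pairs. Each $a=(C,S)\in\Ac$ comes with a map $\phi$ and a class $\Hc_a$ of classifiers of $X_S$, taken countable to avoid questions of measurability. We assume that $\Hc_a$ produces at most $\exp(D)$ labelings of any $m$ points, where $1\le D\le m$. For a class of fixed Natarajan dimension, such as linear classifiers, $D=O(\log m)$. All parameters may depend on the pair.

\begin{assumption}\label{as:reg}
The features $X_S$ lie in $[0,1]^d$, $d\ge1$. For known $\gamma,M>0$ and $\varepsilon\in[0,1]$, there is a matrix function $V$ whose entries are $(\gamma,M)$-H\"older and within $\varepsilon$ of those of $V^{\rm tr}$. Under $P$, each coordinate of $Z-\E[Z\mid X_S,Y]$ is $1$-sub-Gaussian given $(X_S,Y)$. Each coordinate of $Z^t-\psi(X_S^t)$ is $1$-sub-Gaussian given $X_S^t$.
\end{assumption}

The noise conditions hold whenever $Z\in[-1,1]^L$. From now on, the $\varepsilon$-dIMP refers to this $V$. The next assumption is needed only for the pair against which we compete, and its parameters are unknown to the algorithm.

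\begin{assumption}\label{as:tail}
There are $\kappa,M'>0$ such that
\begin{enumerate}
\item (overlap) $Q(B)\le M'P(X_S\in B,\,Y=y)$ for all measurable $B$ and all $y$;
\item (singularity) $Q\{x:\sigma(V(x))<s\}\le M's^\kappa$ for all $s>0$.
\end{enumerate}
\end{assumption}

Uniform invertibility implies the second condition for every $\kappa$. No distribution is required to have a density. The first part of the next proposition uses the causal conditions of~\cite[Proposition~2]{GX}.

\begin{proposition}\label{prop:scm}
\begin{enumerate}
\item Suppose that each $X_c$, $c\in C$, is a child of $Y$ whose function and noise law do not vary with $e$. Suppose that $X_S$ consists of nondescendants of $Y$ and contains all parents of $X_C$ other than $Y$. Then the dIMP holds for every bounded $\phi$.
\item If $V$ has polynomial entries, $\det V$ has degree $r\ge1$, and $Q$ has a bounded density, then the singularity condition holds with $\kappa=1/r$.
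\end{enumerate}
\end{proposition}

\begin{remark}
One child can suffice for any $L$. Let $X_c=g_Y(X_S)+\epsilon_c\in[-1,1]$ and $\phi(z)=(1,z,\dots,z^{L-1})$. Since $\E(g+\epsilon_c)^r$ is a monic polynomial of degree $r$ in $g$, we have $\det V=\prod_{y<y'}(g_{y'}-g_y)$. The matrix is singular wherever two class means cross. If the $g_y$ are distinct polynomials and $Q$ has a bounded density, the singularity condition nevertheless holds. In~\cite{GX}, the case of one child and $L>2$ is treated by a heuristic.
\end{remark}

\section{Methods and Analysis}\label{sec:methods}

Fix $\delta\in(0,1)$, put $\ell:=\log(6L^2nm|\Ac|/\delta)$, and split the training sample into two halves of size $n$. We first describe the method for a fixed pair. The observations of a half are written $(x_j',y_j',z_j')$.

Let $\Phi(x)\in\mathbb R^q$ list the monomials of degree less than $\gamma$. For an integer $0\le\nu\le\log_2n$, partition $[0,1]^d$ into the dyadic cubes of side $2^{-\nu}$, called level-$\nu$ cubes. Let $k\in\{1,2,4,\dots\}$. A half \emph{covers $x$ at $(\nu,k)$} if there are weights $w_j$, zero unless $x_j'$ lies in the level-$\nu$ cube of $x$, such that for every label $y$,
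\begin{equation}\label{eq:weights}
\sum_{j:y_j'=y}w_j\Phi(x_j')=\Phi(x),\qquad\sum_{j:y_j'=y}|w_j|\le q,\qquad\max_j|w_j|\le\frac1k.
\end{equation}
The weights of each label sum to one, so this forces $k\le n$. We take the solution of least Euclidean norm and estimate the $y$-th column of $V(x)$ by $\sum_{j:y_j'=y}w_jz_j'$. The bias and the noise of this matrix estimate will be bounded by
\[
b_\nu:=Lq\,(M2^{-\nu\gamma}+\varepsilon)\qquad\text{and}\qquad\eta_k:=L\sqrt{2q\ell/k}.
\]
At each test point $x_i$ we form two estimates.
\begin{enumerate}
\item \emph{Pilot.} Among the $(\nu,k)$ at which the first half covers $x_i$, minimize $b_\nu+\eta_k$. Call the minimum $\alpha_i$ and the estimate $\widehat V_i$. Put $\hs_i:=\sigma(\widehat V_i)$.
\item \emph{Correction.} Among the $(\nu,k)$ with $\eta_k\le\hs_i/8$ at which the second half covers $x_i$, take the largest $\nu$ and then the largest $k$. Call the weights $w_{ij}$ and the estimate $\widetilde V_i$. Put $\beta_i:=b_\nu$.
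\end{enumerate}
A point is \emph{usable} if both steps can be carried out and $\max\{\alpha_i,\beta_i\}\le\hs_i/8$. In that case let $G_i:=\widehat V_i^{-1}$. Given thresholds $0<\tau_0\le\tau_1\le\infty$, let $I_0$ contain the usable points with $\tau_0\le\hs_i<\tau_1$, let $I_1$ contain those with $\hs_i\ge\tau_1$, and put $I:=I_0\cup I_1$. In~\eqref{eq:Rhat} we use
\begin{equation}\label{eq:A}
A_i:=\begin{cases}0,&i\notin I,\\G_i,&i\in I_0,\\(2\,\Id-G_i\widetilde V_i)G_i,&i\in I_1.\end{cases}
\end{equation}

\subsection{Identifying Suitable $(C,S)$ Pairs}

With $\lambda_j:=\sum_{i\in I_1}|w_{ij}|/\hs_i$, define the radius
\begin{align}
r:={}&1-\frac{|I|}{m}+\frac1m\sum_{i\in I_0}\frac{3\alpha_i}{\hs_i}+\frac1m\sum_{i\in I_1}\Bigl(\frac{\alpha_i^2}{\hs_i^2}+\frac{4\beta_i}{\hs_i}\Bigr)\notag\\
&+\frac{6\sqrt{D+\ell}}{m}\Bigl(m+\sum_{i\in I}\hs_i^{-2}+\sum_j\lambda_j^2\Bigr)^{1/2}.\label{eq:radius}
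\end{align}
It can be computed from the data. We use it to choose both the thresholds and the pair. As in~\cite{GX}, we allow a penalty $\Lambda_a\ge0$ for lack of invariance. It may be any function of the data, including the penalty used there.

\begin{algorithm}[h]
\caption{Debiased dIMP classifier}\label{alg}
\begin{algorithmic}
\For{each $a\in\Ac$}
\State Compute the pilot and the correction at every test point.
\State Choose $(\tau_0,\tau_1)$ to minimize~\eqref{eq:radius}, and call the minimum $r_a$.
\State Form $\widehat\R_a$ from~\eqref{eq:Rhat} and~\eqref{eq:A}.
\EndFor
\State Return a minimizer $(\widehat a,\widehat h)$ of $\widehat\R_a(h)+r_a+\Lambda_a$ over $a\in\Ac$ and $h\in\Hc_a$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Analysis}

Write $V_i=V(x_i)$, $\sigma_i=\sigma(V_i)$, $U_i=U(x_i)$ and $\psi_i=\psi(x_i)$. Our first bound uses only the condition on the test noise. All proofs are in the appendix.

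\begin{proposition}\label{prop:generic}
Let $A_1,\dots,A_m$ be any functions of the training data and of $x_1,\dots,x_m$. With probability at least $1-3e^{-\ell}$, for all $h\in\Hc_a$,
\[
|\widehat\R(h)-\R^t(h)|\le\Bigl|\frac1m\sum_i(A_i\psi_i-U_i)_{h(x_i)}\Bigr|+\frac{\sqrt{D+\ell}}{m}\Bigl(4\sqrt m+\sqrt{2\textstyle\sum_i\|A_i\|^2}\Bigr).
\]
\end{proposition}

Taking $A_i=\widehat V(x_i)^{-1}$ for an arbitrary estimator already eliminates the $\widehat\psi$ term of~\eqref{eq:GX}, without any smoothness. For the choice~\eqref{eq:A}, we measure the violation of invariance by
\[
\Delta_a:=\frac1m\sum_{i\in I}\Bigl(\|V_i^{-1}\psi_i-U_i\|-\frac{\varepsilon}{\sigma_i}\Bigr)_+.
\]
Under the $\varepsilon$-dIMP we have $\Delta_a=0$, because $V_i^{-1}\psi_i-U_i=V_i^{-1}(V^t(x_i)-V_i)U_i$ and $U_i$ is a probability vector.

\begin{proposition}\label{prop:radius}
Under Assumption~\ref{as:reg}, the following hold with probability at least $1-(4mL^2+5)e^{-\ell}$. Every pilot satisfies $\|\widehat V_i-V_i\|\le\alpha_i$, the matrices $V_i$ with $i\in I$ are invertible, and
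\[
\sup_{h\in\Hc_a}|\widehat\R_a(h)-\R^t(h)|\le r_a+2\Delta_a.
\]
\end{proposition}

\subsection{Risk Upper Bounds for dIMP}

The rate of a pair is
\begin{equation}\label{eq:rate}
\rate:=\underbrace{\Bigl(\frac Dm\Bigr)^{\min\{\frac12,\frac\kappa{\kappa+2}\}}}_{\text{test noise}}+\underbrace{\Gamma}_{\text{training noise}}+\underbrace{n^{-\gamma/d}}_{\text{interpolation}}+\underbrace{n^{-\frac{\kappa}{\kappa+2+d/\gamma}}}_{\text{singular region}}+\underbrace{\varepsilon^{\min\{1,\kappa\}}}_{\text{inexact invariance}},
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma:=\sup_{0<p\le1}\;p\,\min\Bigl\{1,\ p^{-1/\kappa}(np)^{-\frac{\gamma}{2\gamma+d}},\ p^{-1/\kappa}\sqrt{D/(np)}\Bigr\}.
\end{equation}
Taking $p=1$ gives $\Gamma\ge n^{-1/2}$. Dropping the middle entry gives $\Gamma\le(D/n)^{\min\{1/2,\,\kappa/(\kappa+2)\}}$. Hence, for $D=O(\log m)$, the rate $\rate$ agrees with the one in the abstract up to logarithms.

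\begin{theorem}\label{thm:upper}
Let every candidate satisfy Assumption~\ref{as:reg}. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\R^t(\widehat h)\le\inf_{h\in\Hc_a}\R^t(h)+c_a\,\ell^4\,\rate_a+\underbrace{\Lambda_a+2\Delta_{\widehat a}-\Lambda_{\widehat a}}_{\text{invariance terms}}
\end{equation}
for every $a\in\Ac$ that satisfies the $\varepsilon$-dIMP and Assumption~\ref{as:tail}. Here $\rate_a$ is the rate~\eqref{eq:rate} of that pair, and $c_a$ depends only on its parameters $L,d,\gamma,\kappa,M,M'$.
\end{theorem}

To compare with~\cite[Theorem~1]{GX}, take $\varepsilon=0$, let $P$ be a training environment $e$, and let $\Hc_a$ consist of their classifier $h_{C,S}$, fitted on separate data. The benchmark and the penalty are then theirs. Under their assumptions, the Cauchy--Schwarz inequality gives
\[
\Delta_{\widehat a}\le\bar w\max_{x,y}\bigl\|(V^e_{\widehat a}(x)^{-1})_y-(V^t_{\widehat a}(x)^{-1})_y\bigr\|_2,
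\]
so our invariance terms are at most twice theirs.

The estimation error~\eqref{eq:GX} is left unevaluated in~\cite{GX}, and our smoothness and overlap conditions are of the kind needed to evaluate it. The optimal sup-norm error for a $\gamma$-H\"older regression function is $(\log n/n)^{\gamma/(2\gamma+d)}$~\cite{Stone}. In the uniformly invertible case, Theorem~\ref{thm:upper} gives $m^{-1/2}+n^{-\min\{1/2,\gamma/d\}}$ up to logarithms, which has a strictly larger exponent of $n$ for every $\gamma$ and $d$. In the singular case, the earlier theorem does not apply. Moreover,~\eqref{eq:main} involves only the rate of the pair $a$. Other candidates may be singular everywhere.

The invariance terms cannot be dropped in general. Suppose that two children both equal $Y$ in training, while at test time they are constantly $1$ and $2$. The data cannot reveal which one stayed invariant. The terms do disappear when violations are visible in training. Given $n$ labeled observations from each training environment $e$, compute pilots $\widehat V_i^e$ with radii $\alpha_i^e$. Set $\Lambda_a=\infty$ if $\|\widehat V_i^e-\widehat V_i^{e'}\|>\alpha_i^e+\alpha_i^{e'}$ for some $i,e,e'$ for which both pilots exist. Otherwise set $\Lambda_a=0$.

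\begin{corollary}\label{cor}
Let $P$ be one training environment. Suppose that Assumption~\ref{as:reg}, with $\varepsilon=0$, and overlap hold for every candidate in every training environment. Let $\rho\in(0,1]$. Suppose that each candidate either satisfies the dIMP over $\Ec$ or has $Q(\|V^e-V^{e'}\|\ge\rho)\ge\rho$ for some $e,e'\in\Ec_{\text{train}}$. If $n\ge c\,\ell^2\rho^{-3-d/\gamma}$ for every candidate and $m\ge c\,\ell/\rho$, with $c$ a large enough constant, then~\eqref{eq:main} holds without the invariance terms with probability at least $1-|\Ec|\delta$.
\end{corollary}

\subsection{Risk Lower Bounds for dIMP}

Every term of~\eqref{eq:rate} is necessary, even when the correct pair is known.

\begin{theorem}\label{thm:lower}
Fix $L\ge2$, $d\ge1$ and $\gamma,\kappa>0$. There are $M_0,c,c'>0$ with the following property. For all $M,M'\ge M_0$, $n\ge3$, $m\ge D\ge1$ and $\varepsilon\in[0,1]$, there is a class $\Hc$ with $\log|\Hc|\le D$ such that
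\[
\inf_{\widehat h}\ \sup\ \Bigl\{\E\,\R^t(\widehat h)-\min_{h\in\Hc}\R^t(h)\Bigr\}\ge c\,(\log n)^{-c'}\,\rate.
\]
The infimum is over all procedures that return a classifier of $X_S$, whether or not it lies in $\Hc$. The supremum is over SCMs in which a known pair, with $|C|=L-1$ and $Z=(X_C,1)$, satisfies the $\varepsilon$-dIMP and Assumptions~\ref{as:reg} and~\ref{as:tail}.
\end{theorem}

Theorem~\ref{thm:upper} with one candidate, no penalty and $\delta=1/(2m)$ gives the matching bound in expectation. Thus $\rate$ is the minimax excess risk, up to powers of $\log(nm)$, jointly in $n$, $m$, $D$ and $\varepsilon$.

\section{Conclusion and Discussion}

We determined the minimax excess risk under exact and approximate dIMP up to logarithmic factors. Uniform invertibility can be replaced by a tail condition, the test regression is unnecessary, and a correction of the inverse gives the optimal dependence on the training sample.

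The results are theoretical, and several questions remain. We have not optimized the logarithms, and the algorithm needs $\gamma$, $M$ and $\varepsilon$. As in~\cite{GX}, the classifiers use $X_S$ only. The lower bounds for the interpolation and singular-region terms use a class that does not contain the Bayes rule, so faster rates may be possible for classes that do.

\appendix
\section{Proofs}

Throughout, $\theta:=\gamma/d$.

\subsection{Proof of Proposition~\ref{prop:scm}}
\begin{proof}
No component of $(X_S,Y)$ is a descendant of $X_C$, so $(X_S,Y)$ is independent of the noises of $X_C$. The vector $X_C$ is a fixed function of $(X_S,Y)$ and of these noises, whose joint law is fixed. Its conditional law given $(X_S,Y)$ is therefore invariant, which proves the first part.

For the second part, the entries of $V$ are bounded on $[0,1]^d$. The adjugate formula gives $\sigma(V)\ge c_V|\det V|$ for some $c_V>0$. By~\cite{CW}, for a polynomial $f$ of degree $r\ge1$, the set $\{x\in[0,1]^d:|f(x)|\le s\}$ has volume at most $c_fs^{1/r}$ for all $s>0$. Apply this to $f=\det V$.
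\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}
\begin{proof}
Write $\R^t(h)-\widehat\R(h)$ as
\[
\frac1m\sum_i(A_i\psi_i-U_i)_{h(x_i)}+\frac1m\sum_i\bigl(A_i(z_i-\psi_i)\bigr)_{h(x_i)}+\Bigl(\frac1m\sum_i(U_i)_{h(x_i)}-\E\,U_{h(X_S^t)}(X_S^t)\Bigr).
\]
If the coordinates of $\zeta$ are $1$-sub-Gaussian, then by convexity $v^\top\zeta$ is sub-Gaussian with variance proxy $\|v\|_1^2$. Condition on the training data and the $x_i$, and take a union bound over the at most $e^D$ labelings. With probability at least $1-2e^{-\ell}$, the second term is at most $m^{-1}\sqrt{2(D+\ell)\sum_i\|A_i\|^2}$ in absolute value for all $h$.

The functions $x\mapsto U_{h(x)}(x)$ take values in $[0,1]$ and give at most $e^D$ vectors on $m$ points. Symmetrization, Massart's finite class lemma and McDiarmid's inequality bound the supremum of the absolute value of the third term by
\[
2\sqrt{2(D+\log2)/m}+\sqrt{\ell/(2m)}\le4\sqrt{(D+\ell)/m}
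\]
with probability at least $1-e^{-\ell}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radius}}
\begin{proof}
Let $\mathcal F$ be generated by the first half, the $(x_j',y_j')$ of the second half, and the $x_i$. The pilots, the weights $w_{ij}$ and the chosen sets $I_0,I_1$ are $\mathcal F$-measurable. Let $\overline V_i:=\E[\widetilde V_i\mid\mathcal F]$.

\smallskip\noindent\textbf{Local estimates.} The weights~\eqref{eq:weights} reproduce the polynomial $\pi_x$ of each entry of $V$. Hence each entry of a local estimate has conditional bias at most $q(M2^{-\nu\gamma}+\varepsilon)=b_\nu/L$. Its noise has variance proxy $\sum_{j:y'_j=y}w_j^2\le q/k$, so it exceeds $\eta_k/L$ in absolute value with probability at most $2e^{-\ell}$. This applies to the selected $(\nu,k)$, since in neither step does the selection use the $z_j'$ of the half being averaged. With probability at least $1-4mL^2e^{-\ell}$, we therefore have
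\begin{equation}\label{eq:local}
\|\widehat V_i-V_i\|\le\alpha_i,\qquad\|\overline V_i-V_i\|\le\beta_i,\qquad\|\widetilde V_i-\overline V_i\|\le\hs_i/8,
\end{equation}
whenever these quantities are defined.

\smallskip\noindent\textbf{Expansion.} Assume~\eqref{eq:local} and let $i\in I$. Then $\sigma_i\ge\frac78\hs_i>0$. Put $E_i:=\Id-G_iV_i$ and $F_i:=G_i(\widetilde V_i-V_i)$, so that $\|E_i\|\le\alpha_i/\hs_i\le1/8$ and $\|F_i\|\le1/4$. For $i\in I_0$ we have $A_iV_i=\Id-E_i$. For $i\in I_1$ we have $A_i=(\Id+E_i-F_i)G_i$, and so
\[
A_iV_i=\Id-E_i^2-F_i(\Id-E_i).
\]
In both cases $\|A_iV_i\|\le2$ and $\|A_i\|\le2/\hs_i$. Now write
\[
A_i\psi_i-U_i=A_iV_i(V_i^{-1}\psi_i-U_i)+(A_iV_i-\Id)U_i.
\]
The norms of the first summands add up to at most $2m\Delta_a+\sum_{i\in I}2\varepsilon/\sigma_i$. Since $\alpha_i,\beta_i\ge2\varepsilon$, we have $2\varepsilon/\sigma_i\le2\min\{\alpha_i,\beta_i\}/\hs_i$. In the second summand, split $F_i$ into $G_i(\overline V_i-V_i)$ and $G_i(\widetilde V_i-\overline V_i)$. Each point outside $I$ contributes at most one. It follows that
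\begin{equation}\label{eq:biasbound}
\Bigl|\sum_i(A_i\psi_i-U_i)_{h(x_i)}\Bigr|\le m-|I|+\sum_{I_0}\frac{3\alpha_i}{\hs_i}+\sum_{I_1}\Bigl(\frac{\alpha_i^2}{\hs_i^2}+\frac{4\beta_i}{\hs_i}\Bigr)+2m\Delta_a+|\Xi(h)|,
\end{equation}
where $\Xi(h):=\sum_{i\in I_1}\bigl(G_i(\widetilde V_i-\overline V_i)G_iV_iU_i\bigr)_{h(x_i)}$.

\smallskip\noindent\textbf{Training noise.} Let $\zeta_j:=z_j'-\E[z_j'\mid x_j',y_j']$ in the second half. Then $\Xi(h)=\sum_jv_j^\top\zeta_j$, with the $\mathcal F$-measurable row vectors
\[
v_j^\top:=\sum_{i\in I_1}w_{ij}\,(G_iV_iU_i)_{y_j'}\,(G_i)_{h(x_i),\,\cdot}\,.
\]
Condition on $\mathcal F$ and take a union bound over labelings. With probability at least $1-2e^{-\ell}$, we have $\Xi(h)^2\le2(D+\ell)\sum_j\|v_j\|_1^2$ for all $h$. Under~\eqref{eq:local}, $\|v_j\|_1\le2\lambda_j$.

Insert~\eqref{eq:biasbound} into Proposition~\ref{prop:generic}. The three noise terms add up to at most
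\[
\frac{\sqrt{D+\ell}}m\Bigl(\sqrt{16m}+\sqrt{8\textstyle\sum_I\hs_i^{-2}}+\sqrt{8\textstyle\sum_j\lambda_j^2}\Bigr).
\]
By the Cauchy--Schwarz inequality and $\sqrt{32}\le6$, this is at most the last term of~\eqref{eq:radius}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that most test points are covered, whatever the design.

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{as:tail}, the following hold with probability at least $1-2e^{-\ell}$, for both halves and all $(\nu,k)$.
\begin{enumerate}
\item[(i)] Each level-$\nu$ cube contains $\lesssim\ell(1+mk/n)$ test points that are not covered at $(\nu,k)$.
\item[(ii)] In total, $\lesssim\ell(1+m2^{\nu d}k/n)$ test points are not covered at $(\nu,k)$.
\item[(iii)] For every $p\in[1/m,1]$, there are $\lesssim\ell mp$ test points with $\sigma_i<p^{1/\kappa}$.
\end{enumerate}
Parts (i) and (ii) use only overlap.
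\end{lemma}

\begin{proof}
We may assume $k\le n$, since otherwise (i) and (ii) are trivial. Every finite family in $\mathbb R^q$ has a \emph{spanner}: a subfamily of at most $q$ vectors that represents each member with coefficients in $[-1,1]$. Indeed, choose from the family a basis of its span with maximal absolute determinant, and apply Cramer's rule.

Fix a half, a cube $B$, a label $y$ and $k$. For a tuple $J=(J_1,\dots,J_k)$ of disjoint, possibly empty index sets of size at most $q$, let
\[
B_J:=\Bigl\{x\in B:\ \Phi(x)\notin\sum_{j\in J_r}[-1,1]\,\Phi(x_j')\ \text{ for some }r\le k\Bigr\}.
\]
Condition on the observations indexed by $J$. If $P(B_J\times\{y\})>\vartheta$, the probability that none of the other observations falls in $B_J\times\{y\}$ is at most $e^{qk-n\vartheta}$. There are at most $(n+1)^{qk}$ tuples and at most $2n^d$ cubes. Take $\vartheta$ to be a large constant multiple of $\ell k/n$. A union bound over all choices shows that, with probability at least $1-e^{-\ell}$, every set $B_J\times\{y\}$ that contains no observation with index outside $J$ has $P$-mass $\lesssim\ell k/n$.

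Now consider the observations in $B\times\{y\}$. Let $J_1$ index a spanner of their vectors $\Phi(x_j')$, let $J_2$ index a spanner of those that remain, and continue up to $J_k$. Every observation left at the end is represented by all $k$ spanners, so it lies outside $B_J$. By overlap, $Q(B_J)\lesssim\ell k/n$. For $x\in B\setminus B_J$, averaging the $k$ representations of $\Phi(x)$ gives weights that satisfy~\eqref{eq:weights} for the label $y$. Summing over labels, the uncovered part of $B$ has $Q$-mass $\lesssim\ell k/n$.

The test sample is independent of these sets. By Bernstein's inequality, a set of mass $p$ contains at most $2mp+2u$ test points with probability at least $1-e^{-u}$. Apply this, with $u$ a large multiple of $\ell$, to the uncovered part of each cube, to the union of these parts for each $(\nu,k)$, and to $\{\sigma(V)<p^{1/\kappa}\}$ for dyadic $p\in[1/m,1]$. A union bound, together with monotonicity in $p$, finishes the proof.
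\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Intersect the events of Proposition~\ref{prop:radius} for all pairs with those of Lemma~\ref{lem:cover} for the pairs satisfying Assumption~\ref{as:tail}. The failure probability is at most $|\Ac|(4mL^2+7)e^{-\ell}\le\delta$. Let $a$ be as in the theorem, so that $\Delta_a=0$. For every $h\in\Hc_a$,
\begin{align*}
\R^t(\widehat h)&\le\widehat\R_{\widehat a}(\widehat h)+r_{\widehat a}+2\Delta_{\widehat a}\\
&\le\widehat\R_a(h)+r_a+\Lambda_a+2\Delta_{\widehat a}-\Lambda_{\widehat a}
\le\R^t(h)+2r_a+\Lambda_a+2\Delta_{\widehat a}-\Lambda_{\widehat a}.
\end{align*}
It remains to find thresholds for which~\eqref{eq:radius} is $\lesssim\ell^4\rate$.

\smallskip\noindent\textbf{Scales.} Put $s_p:=p^{1/\kappa}$ and
\[
f_1(p):=\frac{(np)^{-\theta/(2\theta+1)}}{s_p},\qquad f_2(p):=\frac{(np\,s_p^2)^{-\theta}}{s_p},\qquad f_3(p):=\frac{\varepsilon}{s_p}.
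\]
Each is a multiple of a negative power of $p$, and $f_1=f_2=1$ at $p_*:=n^{-\kappa/(\kappa+2+1/\theta)}$. Let
\[
p_0:=c_0\max\bigl\{p_*,\ \varepsilon^\kappa,\ (D/m)^{\kappa/(\kappa+2)}\bigr\}.
\]
By taking the constant $c_0\ge1$ large, we can make $f_1,f_2,f_3$ smaller than any given constant for $p\ge p_0$. Note that $1/m\le p_0\lesssim\rate$. If $p_0>1$, the choice $I=\emptyset$ gives $r\lesssim\ell\lesssim\ell\rate$. So assume $p_0\le1$, and let $\Pc:=\{p_0,2p_0,4p_0,\dots\}\cap(0,1]$. Then $|\Pc|\lesssim\ell$.

Fix $p\in\Pc$ and put $u:=(np)^{-\theta/(2\theta+1)}$. Since $f_1,f_2\le1$, we have $u\le1$ and $nps_p^2\ge1$. Choose
\begin{itemize}
\item the largest $\nu$ with $2^{\nu\gamma}\le1/u$, and the smallest $k$ with $\eta_k\le u$;
\item the largest $\nu'$ with $2^{\nu'd}\le nps_p^2$, and the smallest $k'$ with $\eta_{k'}\le s_p/16$.
\end{itemize}
Both levels are at most $\log_2n$. Both $2^{\nu d}k$ and $2^{\nu'd}k'$ are $\lesssim\ell np$. Let $\Gc_p$ consist of the test points that have $\sigma_i\ge s_p$, are covered by the first half at $(\nu,k)$, and are covered by the second half at $(\nu',k')$. By Lemma~\ref{lem:cover},
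\begin{equation}\label{eq:count}
m-|\Gc_p|\lesssim\ell^2mp.
\end{equation}
For $i\in\Gc_p$ we have $\alpha_i\le b_\nu+\eta_k\lesssim s_p(f_1+f_3)$, and also $b_{\nu'}\lesssim s_p(f_2+f_3)$. These constants do not depend on $c_0$. Fix $c_0$ so that both quantities are at most $s_p/16$. Then $\hs_i\ge\sigma_i-\alpha_i\ge s_p/2$. Thus $(\nu',k')$ is available in the correction step, and $\beta_i\le b_{\nu'}$. So every $i\in\Gc_p$ is usable, with
\begin{equation}\label{eq:good}
\hs_i\ge s_p/2,\qquad\alpha_i/\hs_i\lesssim f_1(p)+f_3(p),\qquad\beta_i/\hs_i\lesssim f_2(p)+f_3(p).
\end{equation}

\smallskip\noindent\textbf{Thresholds.} Let $p_1:=\max\{p_0,D^{2\theta+1}/n\}$. The second entry in~\eqref{eq:Gamma} is $f_1(p)$. It is at most the third entry when $np\le D^{2\theta+1}$, and at least the third entry when $np\ge D^{2\theta+1}$. Hence, for $p\in[p_0,1]$,
\begin{equation}\label{eq:twocases}
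pf_1(p)\le\Gamma\quad\text{if }p<p_1,\qquad\qquad\frac{Dp}{ns_p^2}\le\Gamma^2\quad\text{if }p\ge p_1.
\end{equation}
Take $\tau_0=s_{p_0}/2$. Take $\tau_1=s_{p_1}/2$ if $p_1\le1$, and $\tau_1=\infty$ otherwise. Then $\Gc_{p_0}\subseteq I$, so $1-|I|/m\lesssim\ell^2p_0$.

For $i\in I$, let $p(i)$ be the largest $p\in\Pc$ with $i\in\Gc_p$. If there is none, call $i$ exceptional and put $p(i)=p_0$. In either case $\hs_i\ge s_{p(i)}/2$. There are $\lesssim\ell^2mp$ points with $p(i)=p$. This follows from~\eqref{eq:count} at $2p$ if $2p\le1$, and is trivial otherwise.

\smallskip\noindent\textbf{Bias terms.} Each summand in the first line of~\eqref{eq:radius} is at most one, so the exceptional points contribute $\lesssim\ell^2p_0$. Every $i\in I_0$ has $p(i)<p_1$. By~\eqref{eq:good} and~\eqref{eq:twocases}, the remaining points contribute
\[
\lesssim\ell^2\sum_{p\in\Pc}\bigl(\Gamma+pf_1(p)^2+pf_2(p)+pf_3(p)\bigr).
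\]
The last three functions are monotone in $p$, so each is largest at $p_0$ or at $1$. At $p_0$ they are at most $p_0$. At $1$ they equal $n^{-2\theta/(2\theta+1)}$, $n^{-\theta}$ and $\varepsilon$. Since $2\theta/(2\theta+1)\ge\min\{\theta,1/2\}$ and $\Gamma\ge n^{-1/2}$, the total is $\lesssim\ell^3\rate$.

\smallskip\noindent\textbf{Noise terms.} The function $p/s_p^2$ is monotone, and $D/m\le p_0s_{p_0}^2$. Therefore
\begin{equation}\label{eq:var0}
\frac D{m^2}\sum_{i\in I}\hs_i^{-2}\lesssim\ell^2\frac Dm\sum_{p\in\Pc}\frac p{s_p^2}\lesssim\ell^3\Bigl(\frac Dm+p_0^2\Bigr).
\end{equation}
The set $I_1$ is empty unless $p_1\le1$. Its points satisfy $\hs_i\ge s_{p'}/2$ with $p'=\max\{p(i),p_1\}$. Applying~\eqref{eq:twocases} at $p'$ gives
\begin{equation}\label{eq:var1}
\frac D{mn}\sum_{i\in I_1}\hs_i^{-2}\lesssim\ell^3\Gamma^2.
\end{equation}
A point whose correction uses $(\nu,k)$ is not covered at $(\nu,2k)$, by the maximality of $k$. By Lemma~\ref{lem:cover}(i), the level-$\nu$ cube of $x_j'$ contains $\lesssim\ell(1+mk/n)$ such points, and each has $|w_{ij}|\le1/k$. There are $\lesssim\ell^2$ choices of $(\nu,k)$, so $\sum_{i\in I_1}|w_{ij}|\lesssim\ell^3(1+m/n)$ for every $j$. Also $\sum_j|w_{ij}|\le Lq$. The Cauchy--Schwarz inequality yields
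\[
\sum_j\lambda_j^2\le\sum_j\Bigl(\sum_{i\in I_1}|w_{ij}|\Bigr)\Bigl(\sum_{i\in I_1}\frac{|w_{ij}|}{\hs_i^2}\Bigr)\lesssim\ell^3\Bigl(1+\frac mn\Bigr)\sum_{i\in I_1}\hs_i^{-2}.
\]
Combine this with~\eqref{eq:var0},~\eqref{eq:var1} and $D+\ell\le2D\ell$. The square of the last term of~\eqref{eq:radius} is $\lesssim\ell^7(D/m+p_0^2+\Gamma^2)\lesssim\ell^7\rate^2$, which completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
With probability at least $1-|\Ec_{\text{train}}|\delta$, the following hold for every candidate. The pilot bound in~\eqref{eq:local} and Lemma~\ref{lem:cover}(ii) hold in each training environment. If the candidate violates the dIMP, then by Chernoff's bound at least $\rho m/2$ test points satisfy $\|V^e(x_i)-V^{e'}(x_i)\|\ge\rho$.

On this event, invariant candidates have $\Lambda_a=0$ by the triangle inequality. For any other candidate, take the smallest $\nu$ and $k$ with $b_\nu,\eta_k\le\rho/10$. Then $2^{\nu d}k\lesssim\ell\rho^{-2-d/\gamma}$. By the sample size conditions, $\nu\le\log_2n$, and each of $e,e'$ leaves fewer than $\rho m/4$ test points uncovered. Hence some point with discrepancy at least $\rho$ has $\alpha_i^e,\alpha_i^{e'}\le\rho/5$. At that point $\|\widehat V_i^e-\widehat V_i^{e'}\|\ge3\rho/5>\alpha_i^e+\alpha_i^{e'}$, so $\Lambda_a=\infty$. If an invariant candidate exists, then $\widehat a$ is therefore invariant and $\Delta_{\widehat a}=0$. Now apply Theorem~\ref{thm:upper}.
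\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
It suffices to treat the five terms of~\eqref{eq:rate} separately.

\smallskip\noindent\textbf{A family of SCMs.} The first child takes values $\pm1$. Its conditional mean is $f(x)+g(x)$ for $y=1$, $f(x)-g(x)$ for $y=2$, and $0$ for $y\ge3$. The other $L-2$ children are the indicators of the labels $3,\dots,L$. Then $Z\in[-1,1]^L$ and $|\det V|=2|g|$, so $\sigma(V)\ge2|g|/L!$.

Given an integer $N\ge1$, place cubes $B_1,\dots,B_N,B_1',\dots,B_N'$ in $[0,1/2]^d$, with sides of order $N^{-1/d}$ and mutual distances $\gtrsim N^{-1/d}$. Let $B_0:=[3/4,1]^d$. All feature laws below are uniform on each cube, and all mechanisms are constant on each cube. Positions within a cube therefore carry no information.

We always take $f=0$ and $g=1/4$ on $B_0$. On the other cubes, each of $f$ and $g$ is a constant plus a perturbation of size at most $N^{-\theta}$. Using one fixed smooth transition and rescaled smooth bumps with disjoint supports, the entries of $V$ extend to $(\gamma,M_0)$-H\"older functions.

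In the test environment, $Q(B_j)=p/N$ for $1\le j\le N$, and $Q(B_0)=1-p$. The label is $1$ or $2$. The difference $U_1-U_2$ equals $u_j$ on $B_j$ and $0$ on $B_0$. The law of the test features is thus determined by $Q$ and by the means $f+gu_j$ of the first child. We always have $|g|\ge p^{1/\kappa}/4$ on $B_1,\dots,B_N$. Hence $Q(|g|<s/4)\le s^\kappa$ for all $s>0$, which gives the singularity condition. In training, $Y$ is uniform and independent of $X_S$. Except in case (d), $X_S$ has law $Q$, so overlap holds with constant $L$.

For a classifier $h$, let $\chi_j(h)\in[-1,1]$ be the average of $\mathbf 1_{h=1}-\mathbf 1_{h=2}$ over $B_j$. Then
\begin{equation}\label{eq:risklb}
\R^t(h)\ge\frac12-\frac p{2N}\sum_{j=1}^N\chi_j(h)u_j,
\end{equation}
with equality if $h$ takes values in $\{1,2\}$.

\smallskip\noindent\textbf{Noise and invariance terms.} Let $N\le D$, $s=p^{1/\kappa}$ and $\mu\in(0,1]$. On $B_j$ put $g=s/4$ and $u_j=\mu\omega_j$, where $\omega$ is uniform on $\{\pm1\}^N$. For each $\omega$, let $\Hc$ contain one $\{1,2\}$-valued classifier with $\chi_j=\omega_j$ for all $j$. By~\eqref{eq:risklb}, the excess risk is at least $\frac{p\mu}{2N}\sum_j(1-\omega_j\chi_j(\widehat h))$.

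Suppose that changing one $\omega_j$ gives data laws with Kullback--Leibler divergence $\lesssim1$. The inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$~\cite[Lemma~2.6]{Tsy} bounds $\E[\omega_j\chi_j(\widehat h)]$ away from one. The expected excess risk is then $\gtrsim p\mu$. We use this in three ways.

\begin{enumerate}
\item[(a)] Let $f=0$ and $N=\lfloor D\rfloor$. Only the test law depends on $\omega$, and the divergence is $\lesssim mp\mu^2s^2/N$. The choices $(p,\mu)=(1,\sqrt{D/m})$ and $((D/m)^{\kappa/(\kappa+2)},1)$ give the first term of~\eqref{eq:rate}.

\item[(b)] Let $f=-\mu s\omega_j/4$ on $B_j$ in all environments. Only the training law depends on $\omega$, and the divergence is $\lesssim np\mu^2s^2/N$. For $p\ge1/n$, take
\[
N=\bigl\lfloor\min\{D,(np)^{1/(2\theta+1)}\}\bigr\rfloor,\qquad\mu=\min\bigl\{1,s^{-1}\sqrt{N/(np)}\bigr\}.
\]
Then $\mu s\le N^{-\theta}$, as smoothness requires. Moreover, $p\mu$ is at least $1/\sqrt2$ times the expression in~\eqref{eq:Gamma}. Values $p<1/n$ do not affect the supremum, since $\Gamma\ge n^{-1/2}$. This gives $\Gamma$.

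\item[(c)] For $\varepsilon>0$, let $N=1$. Take $f=0$ in training and in the reference $V$, and take $f$ as in (b) in the test environment. The data do not depend on $\omega$, and the $\varepsilon$-dIMP holds if $\mu s\le\varepsilon$. The choices $(p,\mu)=(1,\varepsilon)$ and $(\varepsilon^\kappa,1)$ give $\varepsilon^{\min\{1,\kappa\}}$.
\end{enumerate}

\noindent\textbf{A prior with vanishing moments.} Let $K:=\lceil\log n\rceil+4$ and $\varrho:=1/(16K)$. Let $W$ take the value $w\in[1:K]$ with probability proportional to $\binom{2K}{K+w}$. Put $T:=W^2$ and $\xi:=(-1)^{W+1}$. We claim that
\begin{equation}\label{eq:moments}
\E[\xi T^r]=0\quad(1\le r<K),\qquad\E[\xi]\ge\frac1{2K},\qquad\E[\xi/T]\ge\frac1{2K}.
\end{equation}
A finite difference of order $2K$ annihilates polynomials of lower degree, so $\sum_{w=-K}^K(-1)^w\binom{2K}{K+w}w^{2r}=0$ for $0\le r<K$. For $r\ge1$, symmetry gives the first claim. For $r=0$, we get $\sum_{w\ge1}(-1)^{w+1}\binom{2K}{K+w}=\frac12\binom{2K}K$. The normalizing constant is at most $K\binom{2K}K$, which gives the second claim. Finally, $\E[\xi/T]$ is an alternating sum with decreasing terms, so it is at least $\frac34\P(W=1)\ge3/(4K)$.

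\smallskip\noindent\textbf{Interpolation and singular-region terms.} Let $\Hc$ consist of the constant classifiers $1$ and $2$. Draw a single uniform sign $\omega$ and independent copies $(T_j,\xi_j)$ of $(T,\xi)$. Consider two constructions, both exactly invariant.

\begin{enumerate}
\item[(d)] Let $N=\lceil9n/\varrho^2\rceil$, $p=K^{-2}$, $\mu=N^{-\theta}$ and $g\equiv1/4$. On $B_j$ put $u_j=\mu\omega\xi_j$ and $f=-u_j/4$. On $B_j'$ put $f=0$. The training masses of $B_0$, $B_j$ and $B_j'$ are
\[
\frac12,\qquad\frac{T_j}{2NK^2},\qquad\frac{1-T_j/K^2}{2N}.
\]
Since $T_j\ge1$, overlap holds with constant $2L$.

\item[(e)] Let $N=\lceil(2n/\varrho^2)^{1/(1+(\kappa+2)\theta)}\rceil$, $s=N^{-\theta}/K^2$, $p=s^\kappa$, $\mu=1$ and $f\equiv0$. On $B_j$ put $g=\omega\xi_jT_js/4$ and $u_j=\omega\xi_j/T_j$. Then $s/4\le|g|\le N^{-\theta}$ on $B_j$.
\end{enumerate}
On $B_j$, the mean $f+gu_j$ is $0$ in (d) and $s/4$ in (e). The test sample is therefore independent of all the random parameters.

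We now compare the training laws. The block $B_j\cup B_j'$ has fixed total mass. On this block, the probability of each outcome (cube, label, first child) is an affine function of $(T_j,\omega\xi_jT_j)$. Fix arbitrary parameters and signs for all other blocks. Let $P_0$ be the law obtained by spreading the mass of block $j$ uniformly over its outcomes, using only the cube $B_j$ in (e). The training law has density $1+\varphi$ with respect to $P_0$. The function $\varphi$ has mean zero, vanishes off the block, and is affine in $(T_j,\omega\xi_jT_j)$.

In (d), $|\varphi|\le3$ and the block has mass $1/(2N)$. In (e), $|\varphi|\le N^{-\theta}$ and the block has mass at most $N^{-1-\kappa\theta}$. In both cases $2n\|\varphi\|_{L^2(P_0)}^2\le\varrho^2$. Expand the likelihood ratio of the training observations $O_1,\dots,O_{2n}$ as
\[
\prod_{i=1}^{2n}\bigl(1+\varphi(O_i)\bigr)=\sum_{k\ge0}\Pi_k,\qquad\Pi_k:=\sum_{|J|=k}\prod_{i\in J}\varphi(O_i).
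\]
By orthogonality, $\|\Pi_k\|_2^2=\binom{2n}k\|\varphi\|_2^{2k}\le\varrho^{2k}$. Consider reversing $\omega$ in block $j$ alone.
\begin{itemize}
\item If $(T_j,\xi_j)$ is fixed, the total variation distance is at most $\sum_{k\ge1}\varrho^k\le2\varrho$.
\item If $(T_j,\xi_j)$ is integrated out, the terms with $k<K$ cancel. Indeed, the part of $\Pi_k$ that is odd in $\omega$ is a linear combination of the $\omega\xi_jT_j^r$ with $1\le r\le k$, and these have mean zero by~\eqref{eq:moments}. The distance is at most $\sum_{k\ge K}\varrho^k\le2\varrho^K$.
\end{itemize}
By convexity, these bounds persist after averaging over the other blocks. Reverse the blocks one at a time. Conditionally on $(T_j,\xi_j)$, the data laws under $\omega=1$ and $\omega=-1$ are then at distance at most
\[
2\varrho+2N\varrho^K\le4\varrho=\frac1{4K}.
\]
Here we used $N\le10n/\varrho^2$ and $\varrho^{K-3}\le1/(16n)$.

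The product $\omega u_j$ is a function of $(T_j,\xi_j)$ bounded by $\mu$ in absolute value. Hence every procedure satisfies $|\E[\chi_j(\widehat h)u_j]|\le\mu/(4K)$. On the other hand, $\E[\omega u_j]\ge\mu/(2K)$ by~\eqref{eq:moments}. Compare $\widehat h$ with the constant classifier that has $\chi_j=\omega$. By~\eqref{eq:risklb}, the excess risk averaged over the prior is at least
\[
\frac p{2N}\sum_{j=1}^N\E\bigl[(\omega-\chi_j(\widehat h))u_j\bigr]\ge\frac{p\mu}{8K}.
\]
Up to a constant and a power of $K\lesssim\log n$, this is $n^{-\gamma/d}$ in (d) and $n^{-\kappa/(\kappa+2+d/\gamma)}$ in (e). These are the two remaining terms of~\eqref{eq:rate}.
\end{proof}

\end{document}
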